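# Learning Bayesian Filters from Short Trajectories at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Bayesian filters are trained on recorded trajectories and then run on new and much longer observation histories. How much data this requires has been unclear. Estimating the dynamics first gives rates that deteriorate with the state dimension, while regressing on histories gives rates that deteriorate with the memory of the filter. We show that neither loss in the exponent is necessary. Assume that the transition laws are at bounded $\chi^2$-distance from each other and that the sensor has bounded likelihood ratios. Then $n$ training trajectories determine any bounded posterior expectation to error $n^{-1/2+o(1)}$, for every history of every length. The state space is arbitrary, and no smoothness, rank or observability condition is imposed. The estimator is a small linear program solved at test time, and the training trajectories need only have length $O(\log n/\log\log n)$. We prove that this length is necessary and that the factor $n^{o(1)}$ cannot be removed. With unlimited trajectories of length $T$, the best error on arbitrarily long histories is $\exp(-\Theta(T\log T))$. The main step shows that every posterior is nearly a signed combination of posteriors of very short histories.

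## 1 Introduction

In fluid flows, plasmas and other partially observed physical systems, the posterior distribution of the current state must often be inferred without a usable model of the dynamics. A growing line of work therefore learns the filter from recorded trajectories of states and observations [1, 2, 3]. The Belief Flow Filter of Feng et al. [1] rests on the observation that each recorded state is an exact sample from the posterior given its own history. On Lorenz-63, they also report that their filter stays accurate for forty times the training horizon. Their theory concerns the population loss, so it leaves open how many trajectories are needed and how long they must be.

The two standard routes give discouraging answers. The first estimates the transition law and filters with the estimate. Its rate depends on smoothness and dimension, and without smoothness there is no uniform rate for the transition law. The second treats the history as a covariate. The data contain about one sample per posterior, and the number of relevant histories is exponential in the memory of the filter. If the filter forgets in time $\tau$ and likelihood ratios are at most $G$, a window of length $L$ has bias $e^{-L/\tau}$ and variance up to $G^L/n$. This gives the rate $n^{-1/(2+\tau\log G)}$. For off-policy evaluation under a mixing assumption alone, a rate of this form is minimax [4].

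Is learning the posteriors of all histories harder than learning one distribution from direct samples? We show that for noisy dynamics it is harder only by a factor $n^{o(1)}$. The reason is that *a long history can be replaced by a signed combination of its own short subsequences*. The statistics of short subsequences are easy to estimate, and a linear program finds the combination.

We make three contributions.

(1) A spanning theorem. Subsequences of length $m$ reproduce any posterior up to error $m^{-(1/2-o(1))m}$, with coefficients of size only $m^{o(m)}$.

(2) An estimator with error $n^{o(1)}$ times the Rademacher complexity of the test class, uniformly in time. For one test function it runs in time $n^{1+o(1)}$.

(3) Lower bounds showing that the exponent and the order of the training length are optimal, and that the exact rate $n^{-1/2}$ is unattainable.

## 2 Background

### 2.1 Problem Setup

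The state $s_t$ lies in a standard Borel space $\mathcal X$, and the action $a_t$ lies in a finite set $\mathcal A$. For uncontrolled systems, take $|\mathcal A|=1$. The model is
$$s_1\sim\pi,\qquad o_t\sim p(\cdot\mid s_t),\qquad s_{t+1}\sim p(\cdot\mid s_t,a_t).$$
The belief $b_t$ is the law of $s_t$ given the history $h_t=(o_{1:t},a_{1:t-1})$.

**Assumption 1 (Noisy dynamics).** Any two members $p,p'$ of the family $\{\pi\}\cup\{p(\cdot\mid s,a)\}_{s,a}$ satisfy $p\ll p'$ and $\int(dp/dp')^2\,dp'\le\kappa$.

The main example is $s_{t+1}=f(s_t,a_t)+\xi_t$ with Gaussian noise, in finite or infinite dimension. If the range of $f$ has diameter $D$ in the Cameron–Martin norm of the noise, then $\kappa=e^{D^2}$. The map $f$ need only be measurable. By convexity, $\pi$ may be the law after one transition from any initial distribution.

**Assumption 2 (Noisy sensors).** For every $o$, the likelihood $p(o\mid\cdot)$ is proportional to a function $g_o$ with $1/\gamma(o)\le g_o\le1$. Either $g_o$ is known, or the observations take finitely many values and $g_o=p(o\mid\cdot)$ is unknown.

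**Training data.** The learner knows $\kappa$ and $\gamma$, but neither $\pi$ nor the dynamics. It receives $n$ independent trajectories $(s^k_i,o^k_i,a^k_i)_{i\le T}$, $k\le n$, with independent uniform actions. The test history is arbitrary.

**Error measure.** Let $\Psi$ be a countable class of functions $\mathcal X\to[-1,1]$ that contains the constant $1$. We write
$$\|\mu\|_\Psi=\sup_{\psi\in\Psi}|\mu(\psi)|,\qquad \mathfrak r_n(\Psi)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{\psi\in\Psi}\Big|\frac1n\sum_{k=1}^n\epsilon_k\psi(x_k)\Big|,$$
where the $\epsilon_k$ are independent uniform signs. Given $n$ exact samples from $b_t$, their empirical measure would have expected error at most $2\mathfrak r_n(\Psi)$. This is our benchmark. Since $1\in\Psi$, we have $\mathfrak r_n(\Psi)\ge(2n)^{-1/2}$.

### 2.2 Operator Representation of Belief States

Fix an integer $m\ge16$ and numbers $G\ge2$ and $\bar G\ge1$. Set
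$$\varepsilon=m^{-m/2},\qquad L=\lceil2\kappa^2\bar G^2m\log m\rceil,\qquad R=\kappa G^2 .$$
A history $h_t$ is *regular* if two conditions hold:

- $\gamma\le G$ on its last $L+1$ observations;
- if $t>L+1$, the geometric mean of $\gamma$ over its last $L$ observations is at most $\bar G$.

When $\gamma$ is bounded, every history is regular with $G=\bar G=\max(2,\sup\gamma)$. The second parameter is needed only for Gaussian sensors.

We work in the real Hilbert space $L^2(\pi)$. Let $q_a(s'\mid s)$ be the transition density with respect to $\pi$, and let $Q_af(s')=\int q_a(s'\mid s)f(s)\,\pi(ds)$. A *letter* is a pair $z=(o,a)$, and it acts by $U_zf=Q_a(g_of)$. Write $o^*=o_t$ for the current observation. For a word $u=z_1\cdots z_j$, define
$$U_u=U_{z_j}\cdots U_{z_1},\qquad Z_u=\langle1,U_u1\rangle,\qquad N_u(\psi)=\langle g_{o^*}\psi,\,U_u1\rangle .$$
The empty word acts as the identity. Thus $N_u/N_u(1)$ is the posterior after the history $u$ followed by $o^*$. For a concatenation $uv$,
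$$N_{uv}(\psi)=\langle U_v^*(g_{o^*}\psi),\,U_u1\rangle. \tag{1}$$

The *window* $w$ is the word formed by the last $L'=\min(L,t-1)$ letters of $h_t$.

**Lemma 2.1 (Basic estimates).** Let $h_t$ be regular. Let $z$ be a letter of $w$, and let $u,v$ be words in the letters of $w$. Then:

(a) $Z_{uz}$ and $N_u(1)$ both lie in $[Z_u/G,\,Z_u]$.

(b) $Z_uZ_v/R\le Z_{uv}\le RZ_uZ_v$.

(c) $\|U_u1\|\le\sqrt\kappa$, $\;\|U_u\|\le\sqrt\kappa RZ_u$, and $\|Q_a\|_{\rm HS}^2\le\kappa$.

(d) $|b_t(\psi)-N_w(\psi)/N_w(1)|\le2\varepsilon$ whenever $|\psi|\le1$.

The proof is in Appendix C.1. Part (d) is the usual forgetting property. It leaves a word of length about $m\log m$, which is too long to estimate directly.

## 3 Filtering from Short Histories

### 3.1 Short Histories Span Every Posterior

We first prove an approximate Cayley–Hamilton theorem for operators that do not commute. For $I=\{i_1<\dots<i_j\}$, write $V_I=V_{i_j}\cdots V_{i_1}$.

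**Lemma 3.1 (Shortening a product).** Let $V_1,\dots,V_M$ be operators of norm at most $1$ on a real Hilbert space, and let $\Gamma$ be an operator with $\|\Gamma\|_{\rm HS}^2\le H$. Assume that $\|V_i^*y\|\le\|\Gamma y\|$ for all $i,y$, or that $\|V_iy\|\le\|\Gamma y\|$ for all $i,y$. Then for $1\le m\le M$ and $\|x\|\le1$,
$$V_M\cdots V_1x=\sum_{|I|\le m}c_IV_Ix+r,\qquad\sum_I|c_I|\le6^M,\qquad\|r\|\le4^M(H/m)^{m/2}.$$

Intuitively, the part of a product that shorter products cannot express must pass through $m$ orthogonal directions. These directions share one Hilbert–Schmidt budget, so a typical step loses a factor $\sqrt m$.

Applied letter by letter to the window, the lemma would give coefficients exponential in $L$, which is too large. Instead we cut a word into $2m$ blocks and keep $m$ of them. This halves the length at a cost exponential in $m$, and $O(\log\log m)$ halvings suffice.

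Let $\mathcal S$ be the set of subsequences of $w$ of length at most $m$. They need not be contiguous, and the empty word is included.

**Proposition 1 (Spanning).** There is $C_1=C_1(\kappa,|\mathcal A|,\bar G)$ such that the following holds with
$$F=G^{C_1m\log\log m}.$$
For every regular history, every subsequence $v$ of $w$ and every $\|x\|\le1$,
$$\frac{U_vx}{Z_v}=\sum_{u\in\mathcal S}c_uU_ux+r,\qquad\sum_u|c_u|\le F,\qquad\|r\|\le F\varepsilon .$$
The same statement holds with $U_v^*,U_u^*$ in place of $U_v,U_u$.

The proofs are in Appendices C.2 and C.3.

### 3.2 A Linear Program at Test Time

**Short statistics.** Let $\omega_i^k(o)=g_o(s_i^k)$ if the sensor is known, and $\omega_i^k(o)=\mathbf 1\{o_i^k=o\}$ otherwise. For a word $u=(o_1,a_1)\cdots(o_j,a_j)$ with $j\le2m+1$, put
$$\hat N_u(\psi)=\frac1n\sum_{k=1}^n\psi(s_{j+1}^k)\,\omega_{j+1}^k(o^*)\prod_{i=1}^j\Big(|\mathcal A|\,\mathbf 1\{a_i^k=a_i\}\,\omega_i^k(o_i)\Big).$$
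This is an unbiased estimate of $N_u(\psi)$. It requires trajectories of length $T=2m+2$.

**Finding the coefficients.** The coefficients in Proposition 1 depend on the unknown dynamics. We look instead for coefficients that satisfy the Bayes recursion as far as the short statistics can tell.

Write $w=z_1\cdots z_{L'}$. Let $c^0\in\mathbb R^{\mathcal S}$ be the indicator of the empty word. The unknowns are $c^1,\dots,c^{L'}\in\mathbb R^{\mathcal S}$. With $\sigma_i=\sum_uc_u^i\hat N_u(1)$ and a tolerance $\eta$, we require
$$\|c^i\|_1\le2GF\sigma_i\qquad(0\le i\le L'), \tag{2}$$
$$\Big\|\sum_{u\in\mathcal S}c_u^i\hat N_{uv}-\sum_{u\in\mathcal S}c_u^{i-1}\hat N_{uz_iv}\Big\|_\Psi\le\eta(\sigma_{i-1}+\sigma_i)\qquad(1\le i\le L',\ v\in\mathcal S). \tag{3}$$
For fixed $\eta$ these constraints are convex. For finite $\Psi$ they form a linear program.

**Algorithm 1.**

1. Find the smallest $\eta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$ for which (2) and (3) are feasible, and take a feasible point.
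2. Return the signed measure $\hat b_t=\sigma_{L'}^{-1}\sum_uc_u^{L'}\hat N_u$.
3. If there is no such $\eta$, or if $\sigma_{L'}=0$, return any point mass.

The output has total mass one and is a reweighting of training states. Passing to a nearest probability measure in $\|\cdot\|_\Psi$ at most doubles its error.

**Remark 3.1 (Two uses of spanning).** Proposition 1 for $U_u$ shows that the program is feasible. Proposition 1 for $U_u^*$ shows that passing the short tests in (3) implies passing the long ones. Hence every feasible point is accurate, and no ill-conditioned matrix has to be inverted.

## 4 Results

### 4.1 Accuracy of the Posterior

**Theorem 4.1 (Upper bound).** Under Assumptions 1 and 2, there is $C=C(\kappa,|\mathcal A|,\bar G)$ with the following property. For every $m\ge16$, $n$, $\Psi$, $t$ and every regular history $h_t$, Algorithm 1 trained on $n$ trajectories of length $2m+2$ satisfies
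$$\mathbb E\|\hat b_t-b_t\|_\Psi\le G^{Cm\log\log m}\big(\mathfrak r_n(\Psi)+m^{-m/2}\big).$$
In particular, if $\gamma$ is bounded, $n$ is large and $m=\lceil\log n/\log\log n\rceil$, then
$$\sup_{t,\,h_t}\mathbb E\|\hat b_t-b_t\|_\Psi\le\exp\Big(C'\,\frac{\log n\,\log\log\log n}{\log\log n}\Big)\,\mathfrak r_n(\Psi)=n^{o(1)}\,\mathfrak r_n(\Psi). \tag{4}$$

The expectation is over the training data, and the proof is in Appendix D.

For a bounded observable, or for the maximum mean discrepancy of a bounded kernel, the rate is $n^{-1/2+o(1)}$ in any dimension. For the $W_1$ distance on $[0,1]^d$ with $d\ge3$, it is $n^{-1/d+o(1)}$. These are the exponents obtained from direct samples of a single distribution.

### 4.2 Optimality of the Rate and the Training Length

**Theorem 4.2 (Lower bounds).** On $\mathcal X=[0,1]$, with no actions and uniform $\pi$, there are a known binary sensor with $\gamma=10$ and a function $\psi:\mathcal X\to\{\pm1\}$ for which the following holds. For an arbitrary estimator, let
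$$\mathcal E=\sup\;\mathbb E\,|\hat b_t(\psi)-b_t(\psi)|,$$
where the supremum is over all histories and all dynamics satisfying Assumption 1 with $\kappa=3$.

(i) If the training trajectories have length $T\ge2$, then $\mathcal E\ge\frac12(3T)^{-T}$, however many there are.

(ii) If they have any lengths and contain $N$ states in total, then for large $N$ and an absolute constant $c>0$,
$$\mathcal E\ge N^{-1/2}\exp\Big(c\,\frac{\log N}{\log\log N}\Big).$$

The proof is in Appendix E. Part (ii) matches (4), including the subpolynomial factor, up to $\log\log\log n$ in the exponent of that factor. Part (i) shows that the rate $n^{-1/2+o(1)}$ requires training length $\Omega(\log n/\log\log n)$.

**Generalization beyond the training horizon.** Let $n\to\infty$ with $T$ fixed. For a single observable, the two theorems place the minimax error on arbitrarily long histories between
$$T^{-(1+o(1))T}\quad\text{and}\quad T^{-(1/4-o(1))T}.$$
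Discarding observations older than $T$ guarantees only an error $e^{-T/\tau}$. Algorithm 1 does better because it correctly uses observations of age up to order $T\log T$, although no such lag occurs in its training data.

### 4.3 Applications

**Flow matching weights.** Let $\Theta$ be a finite set of network weights, with $P=\log|\Theta|\ge1$. Let $\psi_\theta(s)$ be the conditional flow matching loss of the network $\theta$ at the target state $s$, averaged over flow time and base noise. Suppose that $0\le\psi_\theta\le B$ and that $\gamma$ is bounded.

Take $\Psi=\{1\}\cup\{\psi_\theta/B\}$, and let $\theta_t$ minimize $\hat b_t(\psi_\theta)$. The excess loss is at most $2B\|\hat b_t-b_t\|_\Psi$, and $\mathfrak r_n(\Psi)=O(\sqrt{P/n})$. Hence, for every history,
$$\mathbb E\,b_t(\psi_{\theta_t})-\min_\theta b_t(\psi_\theta)\le n^{o(1)}B\sqrt{P/n}.$$
Belief states in weight space, as proposed in [1], can therefore be learned at nearly the uniform convergence rate for fitting one generative model. Nothing is assumed about the map from histories to weights.

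**Gaussian sensors.** Let $o_t=h(s_t)+\zeta_t\in\mathbb R^k$, with known bounded $h$ and known nondegenerate Gaussian noise. Then we may take $\log\gamma(o)=O(1+|o|)$. By Gaussian tail bounds, the history at any given time is regular with probability at least $1-1/m$, with constant $\bar G$ and $G=\exp(O(\sqrt{\log m}))$. The prefactor in Theorem 4.1 is still $m^{o(m)}$. The error on these histories is therefore again $n^{o(1)}\mathfrak r_n(\Psi)$.

**Prediction without recorded states.** Suppose the observations take finitely many values. Replace $g_{o^*}$ and $\omega_{j+1}^k(o^*)$ by $1$. Take $\Psi=\{1\}\cup\{g_o\}$, and use $\mathbf 1\{o_{j+1}^k=o\}$ in place of $g_o(s_{j+1}^k)$. The short statistics remain unbiased and bounded, and they no longer involve states. The same proof gives error $n^{-1/2+o(1)}$ for the law of the next observation after every history, whatever the number of hidden states.

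### 4.4 Computation Efficiency

We have $|\mathcal S|\le(eL/m)^m$, which is $n^{o(1)}$ for the choice of $m$ in (4). For fixed finite $\Psi$, the short statistics take $n^{1+o(1)}$ operations, and the linear program has size $n^{o(1)}$. With finitely many observation values, all short statistics can be computed in advance. Each filtering step then takes $n^{o(1)}$ operations and uses only the last $O(\log n)$ observations and actions.

## 5 Conclusion

For noisy dynamics and sensors, the Bayesian filter can be learned from trajectories almost as fast as one distribution can be learned from samples. This holds on arbitrary state spaces and uniformly in time. Short training trajectories suffice because posteriors of short histories span all others with controlled coefficients. Related work is discussed in Appendix A, and limitations in Appendix B.

## A Related Works

**Learned filters.** Feng et al. [1] and Bach et al. [2] justify training objectives for probabilistic filters. Bishop and Bonilla [3] prove approximation theorems for recurrent networks. Al-Jarrah et al. [5] obtain finite-sample rates for transport filters that draw new samples from the model at each step, up to the approximation error of a chosen class of maps. Kernel Bayes' rule [6] learns from recorded states and observations, with rates under smoothness conditions. Theorem 4.1 needs no simulator, no approximating class for the filter and no smoothness. To our knowledge, it is the first nearly parametric rate in this generality.

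**Learning hidden Markov models.** Words of bounded length determine a finite-state model [7], and the operator notation of Section 2.2 is that of observable operator models [8]. Spectral methods reach parametric rates under rank and singular value conditions [9]. Han et al. [10] remove such conditions for average prediction risk, with bounds that grow with the number of states. Sharan et al. [11] allow general processes, at a sample cost exponential in the window length.

Writing a history as a bounded combination of other histories is an idea of [12, 13], and [13] controls the coefficients by convex programming. Those works assume finite rank and conditional queries. Proposition 1 shows that short subsequences already form a spanning set, so passive data suffice.

**Krylov methods.** Lemma 3.1 adapts the Arnoldi process [14]. For a single compact operator, the superlinear decay of its residuals is classical [15]. The new steps are to run the process along every subsequence of a noncommuting product, to control the resulting coefficients, and to iterate on blocks.

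## B Limitations, Discussion and Future Work

**Size of the constants.** The dimension does not appear in Theorem 4.1, but $\kappa$ can be very large when the process noise is small or many modes are active. The factor $n^{o(1)}$ decays slowly. The result determines the optimal exponent and does not claim a practical advantage at moderate $n$.

**Deterministic dynamics.** Assumption 1 excludes noise-free systems, including the deterministic benchmarks of [1]. It applies to bounded models of this kind after suitable process noise is added.

**Gradient training.** Our guarantee is for Algorithm 1. Whether a recurrent filter trained by gradient descent attains the same rate is open. So is the removal of the factor $\log\log\log n$ from (4).

## C Proofs of the Spanning Results

### C.1 Proof of Lemma 2.1

**(a)** The operator $Q_a$ preserves positivity and integrals, and $1/G\le g_o\le1$.

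**(b)** For a positive function $\beta$, write $\operatorname{osc}\beta=\sup\beta/\inf\beta$. For two transition laws $p,p'$, Cauchy–Schwarz gives
$$\int\beta\,dp\le\Big(\kappa\int\beta^2dp'\Big)^{1/2}\le\sqrt{\kappa\operatorname{osc}\beta}\int\beta\,dp' .$$
Since $U_{(o,a)}^*\beta(s)=g_o(s)\int\beta\,dp(\cdot\mid s,a)$, it follows that
$$\operatorname{osc}\big(U_{(o,a)}^*\beta\big)\le\gamma(o)\sqrt{\kappa\operatorname{osc}\beta}. \tag{5}$$
As $G\sqrt{\kappa R}=R$, induction gives $\operatorname{osc}(U_v^*1)\le R$. The mean of $U_v^*1$ is $Z_v$, so
$$Z_v/R\le U_v^*1\le RZ_v .$$
Now use $Z_{uv}=\langle U_v^*1,U_u1\rangle$.

**(c)** Assumption 1 gives $\|q_a(\cdot\mid s)\|^2\le\kappa$ for all $s$. Hence $\|Q_a\|_{\rm HS}^2\le\kappa$ and $\|Q_af\|\le\sqrt\kappa\,\|f\|_{L^1}$. For nonempty $u$, this yields
$$\|U_uf\|\le\sqrt\kappa\,\langle U_u^*1,|f|\rangle .$$
The right side is at most $\sqrt\kappa RZ_u\|f\|$. For $f=1$ it equals $\sqrt\kappa Z_u\le\sqrt\kappa$. Both bounds are trivial for the empty word.

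**(d)** If $t\le L+1$, the two posteriors coincide. Otherwise we use the conditional chain argument of [16]. Number the last $L+1$ times as $1,\dots,L+1$. Let $\beta_i(s)$ be the likelihood of the observations from time $i$ onward given $s_i=s$. Put $R_i=\operatorname{osc}\beta_i$ and $R_{L+2}=1$.

By (5), $\log R_i\le\log\gamma(o_i)+\frac12\log\kappa+\frac12\log R_{i+1}$. Summing and using regularity gives
$$\sum_{i=2}^{L+1}\log R_i\le L\log(\kappa\bar G^2).$$
The arithmetic–geometric mean inequality then gives $\sum_{i=2}^{L+1}R_i^{-1}\ge L/(\kappa\bar G^2)$.

Given the observations, the states form a Markov chain whose $i$th kernel is proportional to $\beta_{i+1}(s')\,p(ds'\mid s,a_i)$. This kernel is at least $p(ds'\mid s,a_i)/R_{i+1}$.

Any two transition laws satisfy $p(dp/dp'\le2\kappa)\ge1/2$ by Markov's inequality, so $\int\min(dp,dp')\ge1/(4\kappa)$. The $i$th kernel therefore contracts total variation by the factor $1-1/(4\kappa R_{i+1})$.

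Both $b_t$ and $N_w/N_w(1)$ are final laws of this chain, from different initial laws. Their total variation distance is at most $\exp(-L/(4\kappa^2\bar G^2))\le\varepsilon$. ∎

### C.2 Proof of Lemma 3.1

Write $J\preceq I$ if $J$ is an initial segment of $I$, allowing $J=\emptyset$ and $J=I$. For $i$ larger than every element of $I$, write $Ii=I\cup\{i\}$.

Set $r_\emptyset=x$. Recursively, let $r_{Ii}$ be the component of $V_ir_I$ orthogonal to all $r_J$ with $J\preceq I$. The vectors $r_J$, $J\preceq I$, are then mutually orthogonal, and $\|r_{Ii}\|\le\|r_I\|$. Thus
$$V_ir_I=r_{Ii}+\sum_{J\preceq I}\rho_Jr_J,\qquad|\rho_J|\le1. \tag{6}$$
Indeed, if $r_J\ne0$ then $\rho_J=\langle V_ir_I,r_J\rangle/\|r_J\|^2$, so $|\rho_J|\le\|r_I\|/\|r_J\|\le1$. If $r_J=0$, take $\rho_J=0$.

**Residuals are combinations of subproducts.** We claim that $r_I$ is a combination of the vectors $V_Jx$, $J\subseteq I$, with coefficients of $\ell^1$-norm at most $3^{|I|}$. This follows by induction from (6), solved for $r_{Ii}$, because $3^j+\sum_{l\le j}3^l\le3^{j+1}$.

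**Deep residuals are small.** Let $I=\{i_1<\dots<i_m\}$ with $r_I\ne0$. Let $e_0,\dots,e_m$ be the normalized residuals of its initial segments. They are orthonormal, and
$$\|r_I\|=\|x\|\prod_{l=1}^m\langle e_l,V_{i_l}e_{l-1}\rangle .$$
The $l$th factor is at most $\|\Gamma e_l\|$ under the first hypothesis, and at most $\|\Gamma e_{l-1}\|$ under the second. In either case, the squares of the factors sum to at most $H$. Hence $\|r_I\|\le(H/m)^{m/2}$. By monotonicity, the same bound holds whenever $|I|\ge m$.

**Expanding the product.** Apply $V_1,\dots,V_M$ in turn to $r_\emptyset$, using (6) at each step. Before step $i$, only sets $I\subseteq\{1,\dots,i-1\}$ occur, so (6) applies.

Give $r_I$ the weight $2^{|I|}$. The right side of (6) has total weight at most $2^{|I|+1}+\sum_{l\le|I|}2^l\le4\cdot2^{|I|}$. Therefore
$$V_M\cdots V_1x=\sum_I\alpha_Ir_I,\qquad\sum_I|\alpha_I|\,2^{|I|}\le4^M .$$
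Let $r$ be the sum of the terms with $|I|>m$. Its norm is at most $4^M(H/m)^{m/2}$. Expanding the remaining terms into subproducts gives coefficients of $\ell^1$-norm at most $4^M(3/2)^m\le6^M$. ∎

### C.3 Proof of Proposition 1

Set
$$K=\sqrt\kappa RG,\qquad D=(6KR)^{2m},\qquad\Gamma=\Big(\sum_aQ_aQ_a^*\Big)^{1/2},\qquad H=\kappa|\mathcal A| .$$
By Lemma 2.1(c), $\|\Gamma\|_{\rm HS}^2\le H$.

**Normalized blocks.** Let $B=B'z$ be a nonempty word ending in $z=(o,a)$, and put $V=U_B/(KZ_B)$. By Lemma 2.1(c), $\|V\|\le1$. Moreover $U_B=Q_ag_oU_{B'}$, and parts (a) and (c) give
$$\|g_oU_{B'}\|\le\sqrt\kappa RZ_{B'}\le KZ_B .$$
Hence $\|V^*y\|\le\|Q_a^*y\|\le\|\Gamma y\|$.

**Halving the length.** Write $\bar U_v=U_v/Z_v$. We prove the following by induction on $k$. If $|v|\le2^km$, then $\bar U_vx$ is a combination of vectors $\bar U_ux$, for subsequences $u$ of $v$ with $|u|\le m$. The coefficients have $\ell^1$-norm at most $D^k$, and the remainder has norm at most $kD^k(H/m)^{m/2}$.

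The case $k=0$ is trivial. For the inductive step, we may assume $|v|>2^{k-1}m$. Cut $v$ into consecutive blocks $B_1,\dots,B_M$ of length $2^{k-1}$, the last possibly shorter. Then $m<M\le2m$. Put $V_i=U_{B_i}/(KZ_{B_i})$, and let $v_I$ be the concatenation of the blocks indexed by $I$. Lemma 2.1(b) gives
$$\bar U_v=\lambda\,V_M\cdots V_1\ \text{ with }\ 0<\lambda\le(KR)^M,\qquad V_I=\lambda_I\bar U_{v_I}\ \text{ with }\ 0<\lambda_I\le(R/K)^{|I|}\le1 .$$

By Lemma 3.1, $\bar U_vx$ is a combination of vectors $\bar U_{v_I}x$ with $|I|\le m$. The coefficients have $\ell^1$-norm at most $D$, and the remainder has norm at most $D(H/m)^{m/2}$. Each $v_I$ has length at most $2^{k-1}m$. Substituting the inductive hypothesis proves the claim.

**Conclusion.** Take $k=\lceil\log_2(L/m)\rceil=O(\log\log m)$. Since $Z_u\ge G^{-m}$ for $|u|\le m$, any $F\ge kD^kG^mH^{m/2}$ works. This holds when $C_1$ is large enough.

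For the adjoints, apply Lemma 3.1 to the operators $V_i^*$ in reverse order. They satisfy its second hypothesis, and the rest of the argument is unchanged. ∎

## D Proof of Theorem 4.1: the Upper Bound

Let $\delta$ be the maximum of $\|\hat N_y-N_y\|_\Psi$ over all words $y=uv$ and $y=uz_iv$ with $u,v\in\mathcal S$. We first prove the deterministic bound
$$\|\hat b_t-b_t\|_\Psi\le G^{Cm\log\log m}(\delta+\varepsilon). \tag{7}$$

Put $\Delta=14\sqrt\kappa\,G^2RLF^2(\delta+\varepsilon)$. By (2), the error never exceeds $1+2GF|\mathcal A|^m$. This proves (7) when $\Delta>1/(4G)$, so assume $\Delta\le1/(4G)$. In particular, $F(\delta+\varepsilon)\le1/(4G)$.

Write $w_i=z_1\cdots z_i$ and $Z_i=Z_{w_i}$. Given coefficients $c^i$, put $x_i=\sum_uc_u^iU_u1$.

**Feasibility.** By Proposition 1 with $x=1$, we can choose $c^i$ such that
$$\|c^i\|_1\le FZ_i,\qquad\|x_i-U_{w_i}1\|\le F\varepsilon Z_i .$$
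The prescribed $c^0$ also satisfies these bounds. By Lemma 2.1(a),
$$\sigma_i\ge Z_i/G-F(\delta+\varepsilon)Z_i\ge Z_i/(2G),$$
so (2) holds.

The functions $U_v^*(g_{o^*}\psi)$ are bounded by $1$. By (1), both sums in (3) approximate $N_{w_iv}$, with errors at most $F(\delta+\varepsilon)Z_i$ and $F(\delta+\varepsilon)Z_{i-1}$. Thus (3) holds with tolerance $2GF(\delta+\varepsilon)$. The algorithm therefore selects $\eta\le4GF(\delta+\varepsilon)$.

**Every feasible point passes the long tests.** Now let $c^i$ be the coefficients that the algorithm selects, and define $d_i=x_i-U_{z_i}x_{i-1}$. By (1), (2), (3) and Lemma 2.1(c), for $v\in\mathcal S$ and $\psi\in\Psi$,
$$|\langle U_v^*(g_{o^*}\psi),d_i\rangle|\le(\eta+2GF\delta)(\sigma_{i-1}+\sigma_i),\qquad\|d_i\|\le2\sqrt\kappa\,GF(\sigma_{i-1}+\sigma_i).$$
For $i\le j$, let $w_{ij}=z_{i+1}\cdots z_j$. The adjoint form of Proposition 1, with $x=g_{o^*}\psi$, gives
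$$|\langle U_{w_{ij}}^*(g_{o^*}\psi),d_i\rangle|\le6\sqrt\kappa\,GF^2(\delta+\varepsilon)\,Z_{w_{ij}}(\sigma_{i-1}+\sigma_i). \tag{8}$$

**Summing the errors.** Let $\Lambda=\max_i\sigma_i/Z_i$. By Lemma 2.1(a) and (b),
$$Z_{w_{ij}}(\sigma_{i-1}+\sigma_i)\le2G\Lambda Z_{w_{ij}}Z_i\le2GR\Lambda Z_j .$$
We have the telescoping identity
$$x_j-U_{w_j}1=\sum_{i=1}^jU_{w_{ij}}d_i .$$
Sum (8) over $i$, and add the error of replacing $N_u$ by $\hat N_u$, which is at most $2GF\delta\sigma_j$. For all $0\le j\le L'$, this gives
$$\Big\|\sum_uc_u^j\hat N_u-N_{w_j}\Big\|_\Psi\le\Lambda\Delta Z_j. \tag{9}$$

Taking $\psi=1$ in (9) gives $\Lambda\le1+\Lambda\Delta$, so $\Lambda\le2$. It also gives
$$\sigma_{L'}\ge Z_{L'}/G-2\Delta Z_{L'}\ge Z_{L'}/(2G).$$
The numerator and the denominator of $\hat b_t(\psi)$ each have error at most $2\Delta Z_{L'}$. Hence
$$\|\hat b_t-N_w/N_w(1)\|_\Psi\le8G\Delta .$$
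Lemma 2.1(d) now proves (7).

**Sampling error.** Each $\hat N_y(\psi)$ is an average of $n$ independent copies of $\psi(s)W$, where $0\le W\le|\mathcal A|^{2m+1}$ and $W$ does not depend on $\psi$. We use two standard facts [17]. The expected uniform deviation of an empirical mean is at most twice the corresponding Rademacher average. Multiplying the summands of a Rademacher average by fixed scalars in $[-1,1]$ does not increase it. Together they give
$$\mathbb E\|\hat N_y-N_y\|_\Psi\le2|\mathcal A|^{2m+1}\mathfrak r_n(\Psi).$$
There are at most $(L+1)(eL/m)^{2m}=\exp(O(m\log\log m))$ words $y$. Bounding their maximum by their sum and using (7) proves the first claim.

Finally, let $m=\lceil\log n/\log\log n\rceil$. Then $\log m\ge\log\log n-\log\log\log n$, so
$$\varepsilon\le n^{-1/2}\exp\big(\tfrac m2\log\log\log n\big).$$
Since $\mathfrak r_n(\Psi)\ge(2n)^{-1/2}$, this proves (4). ∎

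## E Proof of Theorem 4.2: the Lower Bounds

We build two families of models that differ only through a chain of hidden correlations, and apply Le Cam's two-mixture argument.

**The chain.** Fix $j\ge1$, $0<\alpha\le1/(2(j+1))$ and a sign $\theta\in\{\pm1\}$. A *core state* is a triple $(x,y,\lambda)\in\{0,1\}\times\{\pm1\}\times\{\pm1\}^j$. Define
$$f_0=1,\qquad f_l=x\lambda_l\quad(1\le l\le j),\qquad f_{j+1}=\theta y .$$
The initial law is uniform. The transition density with respect to the uniform law is
$$q(s'\mid s)=1+\alpha\sum_{l=0}^jf_l(s)f_{l+1}(s').$$
Each $f_{l+1}$ has mean zero, and $1/2\le q\le3/2$. So $q$ is a transition density, and Assumption 1 holds with $\kappa=3$. The sensor reports $x$, flipped with probability $1/10$. The target is $\psi=y$.

**The law of the visible bits.** Expand the product of the transition densities along a trajectory of length $T$. At each transition, a term of the expansion selects either $1$ or a link $l\in\{0,\dots,j\}$.

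Now average over the labels $\lambda$. For $1\le l\le j$, the factor $\lambda_l$ at a given time appears once if the incoming link is $l-1$, and once if the outgoing link is $l$. A term survives only when these occur together. Its links must therefore form complete runs $0,1,\dots,j$ on consecutive transitions.

The density of $(x_t,y_t)_{t\le T}$ with respect to the uniform law is thus
$$\mathcal L_\theta=\sum_E\ \prod_{t\in E}\Big(\theta\alpha^{j+1}\,y_t\,x_{t-1}\cdots x_{t-j}\Big). \tag{10}$$
Here $E$ ranges over the subsets of $\{j+2,\dots,T\}$ whose elements differ by at least $j+1$.

Consider the test history of $j+2$ observations, all equal to $1$. By (10), the bits $x_t$ are independent and uniform, and
$$b_{j+2}(\psi)=\theta\Delta,\qquad\Delta=\alpha^{j+1}(0.9)^j. \tag{11}$$

The terms of (10) are orthogonal, because they contain distinct monomials in $y$. The term indexed by $E$ has squared norm $p^{|E|}$, where $p=\alpha^{2j+2}2^{-j}$. So the second moment of $\mathcal L_\theta$ is at most $(1+p)^T$. For independent trajectories with $N$ states in total, the visible bits are therefore within total variation
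$$\tfrac12\sqrt{e^{Np}-1} \tag{12}$$
of the uniform law. The recorded observations are a fixed random function of these bits, so they add no information.

**Hiding the labels.** The learner sees full states, so the labels must be concealed. Let $K=10N^2$, and choose a key $\mathsf k:\{1,\dots,K\}\to\{\pm1\}^j$ uniformly at random. The full state is $(x,y,i,\lambda\odot\mathsf k(i))$, where $\odot$ is the coordinatewise product. The address $i$ is drawn uniformly and independently at each step.

For each fixed key, this is a Markov chain with the same bounds on its transition density, and (11) holds. We identify its states with equal subintervals of $[0,1]$, with $x$ and $y$ given by the first two binary digits and a uniform position inside each subinterval. The sensor and $\psi$ then do not depend on $j$, $K$, $\theta$ or the key.

With probability at least $0.9$, the $N$ training addresses are distinct. On this event, after averaging over the key, the masked labels are uniform and independent of the core states. Let $d$ be the total variation distance between the key-averaged laws of the training data for $\theta=1$ and $\theta=-1$. It exceeds the distance between the laws of the visible bits by at most $0.1$.

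By (11), the two averaged risks of any estimator sum to at least $2\Delta(1-d)$. Hence
$$\mathcal E\ge\Delta(1-d).$$

**Part (i).** Take $j=T-1$ and $\alpha=1/(2T)$. No complete run fits in a training trajectory, so $\mathcal L_\theta=1$ and $d\le0.1$. Also $\Delta\ge(3T)^{-T}$, which proves (i).

**Part (ii).** Take $j=\lfloor\log N/(4\log\log N)\rfloor$, and define $\alpha$ by
$$\alpha^{j+1}=\frac{2^{j/2}}{10\sqrt N}.$$
For large $N$, we have $\alpha\le\sqrt2\,(\log N)^{-3/2}\le1/(2(j+1))$, so this choice is admissible. Here $Np=1/100$, and (12) gives $d\le1/2$. Finally,
$$\Delta=\frac{(0.9\sqrt2)^j}{10\sqrt N}.$$
Since $0.9\sqrt2>1$, part (ii) follows. ∎
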